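\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\m}{\mathbf{m}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Optimal integrability of null controls]{Optimal integrability of null controls for forward stochastic heat equations with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the forward stochastic heat equation with dynamic boundary conditions, with bounded adapted coefficients that are independent of the space variable and equal in the bulk and on the surface. Boulite, Elgrou, Maniar and Oukdach steered it to zero by one mean-square bounded force $u$ acting on $E\times G_0$, where $E$ is a set of times of positive measure. We determine how far the integrability of $u$ in the random variable can be improved when the noise coefficient is bounded away from zero. If $G_0$ is not dense and $p>2$, every state has a null control with $\EE\exp(\gamma\log^p(1+\|u\|_\infty))<\infty$ for some $\gamma>0$ if and only if $p\le3$ and $\m(E\cap I)\ge\exp(-C|I|^{-1/(p-2)})$ for all intervals $I$ near time zero. If the force acts on the whole bulk, the critical exponent for the moments $\EE\exp(\gamma\|u\|_\infty^q)$ is $4/(4\alpha+1)$, where $\alpha$ is a thickness index of $E$. For $E=(0,T)$, these moments can be made finite for every state exactly when $q<4/5$. The proof uses a sharp spectral inequality, of order $r^{1/4}$, for observation from the bulk.
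\end{abstract}

\maketitle

\section{Introduction and main results}

Fix $T>0$ and a bounded connected open set $G\subset\mathbb R^N$, $N\ge2$, whose boundary $\Gamma$ is smooth and has outer unit normal $\nu$. The force will act on a nonempty open set $G_0\subset G$, during a Borel set of times $E\subset(0,T)$ of Lebesgue measure $\m(E)>0$. Intervals are always nondegenerate, and $|I|$ is the length of $I$. We write $|\cdot|_G$, $|\cdot|_{G_0}$ and $|\cdot|_\Gamma$ for the $L^2$ norms on these sets, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$$\LL=L^2(G)\times L^2(\Gamma).$$

Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\PP)$, with augmented natural filtration $\{\mathcal F_t\}$. Throughout the paper, $a$ and $b$ are real progressively measurable processes such that
\begin{equation}\label{H}
|a(t)|\le a_1,\qquad 0<b_0\le|b(t)|\le b_1,
\end{equation}
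for some constants $a_1,b_0,b_1$. We study the system
\begin{equation}\label{sys}
\begin{cases}
dy-\Delta y\,dt=\big[a(t)y+\chi_E(t)\chi_{G_0}(x)u\big]dt+b(t)y\,dW(t)&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=a(t)y_\Gamma\,dt+b(t)y_\Gamma\,dW(t)&\text{on }(0,T)\times\Gamma,\\
y_\Gamma=y|_\Gamma&\text{on }(0,T)\times\Gamma,\\
(y,y_\Gamma)|_{t=0}=Y_0=(y_0,y_{\Gamma,0})\in\LL,
\end{cases}
\end{equation}
where $\Delta_\Gamma$ is the Laplace--Beltrami operator. Since $\mathcal F_0$ is trivial, initial states are deterministic. A \emph{null control} for $Y_0$ is a progressively measurable $L^2(G)$-valued process $u$, with $\EE\int_0^T|u|_G^2\,dt<\infty$, for which $Y=(y,y_\Gamma)$ vanishes at time $T$ almost surely. Its amplitude is the random variable
$$\|u\|_\infty=\operatorname*{ess\,sup}_{0<t<T}|u(t)|_G.$$

Boulite, Elgrou, Maniar and Oukdach \cite[Theorem 1.1]{BEMO} proved that every $Y_0$ has a null control with $\operatorname{ess\,sup}_t\EE|u(t)|_G^2<\infty$, whatever $E$ and $G_0$ are. This bound is uniform in time, but only quadratic in the random variable. We ask how light the tail of a null control can be made. For an increasing bijection $\Phi$ of $[0,\infty)$, we use two notions.
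\begin{enumerate}[1.]
\item The state $Y_0$ is \emph{$\Phi$-null controllable} if it has a null control such that, for some $\gamma>0$,
\begin{equation}\label{strong}
\EE\exp\big(\gamma\Phi(\|u\|_\infty)\big)<\infty.
\end{equation}
\item It is \emph{weakly $\Phi$-null controllable} if it has a null control such that, for some $\gamma>0$,
\begin{equation}\label{weak}
\EE\int_0^T\exp\big(\gamma\Phi(|u(t)|_G)\big)\,dt<\infty.
\end{equation}
\end{enumerate}
The direct analogue of the bound in \cite{BEMO}, namely $\operatorname{ess\,sup}_t\EE\exp(\gamma\Phi(|u(t)|_G))<\infty$, lies between the two. Our constructions give \eqref{strong}, and our lower bounds exclude \eqref{weak}. We consider the scales
$$\Phi(\xi)=\ell_p(\xi):=\log^p(1+\xi)\quad(p\ge2),\qquad\Phi(\xi)=\xi^q\quad(q>0).$$

We begin with a lower bound that holds for every $T$ and every $E$.

\begin{thm}\label{T1}
Assume \eqref{H}. Let $d>0$, and suppose that the restriction of $Y_0$ to $\{x\in\overline G:\dist(x,G_0)\ge d\}$ is not zero in $\LL$. Then every null control for $Y_0$ satisfies
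$$\EE\int_0^T\exp\Big(\frac{3}{b_0^2d^2}\log^3\big(1+|u(t)|_G\big)\Big)\,dt=\infty.$$
\end{thm}

Whether the exponent $3$ is reached depends on the distribution of $E$ near time zero. For $\sigma>0$, we call $E$ \emph{$\sigma$-thick} if there are $t_0\in(0,T]$ and $C_E>0$ such that
\begin{equation}\label{thick}
\m(E\cap I)\ge\exp\big(-C_E|I|^{-\sigma}\big)\quad\text{for every interval }I\subset(0,t_0).
\end{equation}

\begin{thm}\label{T2}
Assume \eqref{H}, suppose that $G_0$ is not dense in $G$, and let $p\ge2$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item Every state is $\ell_p$-null controllable.
\item Every state is weakly $\ell_p$-null controllable.
\item Either $p=2$, or $2<p\le3$ and $E$ is $\frac1{p-2}$-thick.
\end{enumerate}
Moreover, if $p>2$ and $E$ is not $\frac1{p-2}$-thick, then no nonzero state is weakly $\ell_p$-null controllable. This last assertion holds for every $G_0$.
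\end{thm}

When $G_0=G$, Theorem \ref{T1} gives no information. The surface component is still controlled only through the flux $\partial_\nu y$, and this produces a second threshold. Define
$$\alpha(E)=\inf\big\{\alpha>0:\ \exists\,t_0>0\text{ such that }\m(E\cap I)\ge|I|^\alpha\text{ for all intervals }I\subset(0,t_0)\big\}\in[1,\infty],$$
and
$$q_*(E)=\frac4{4\alpha(E)+1}\in\Big[0,\frac45\Big].$$

\begin{thm}\label{T3}
Assume \eqref{H} and $G_0=G$.
\begin{enumerate}[(a)]
\item If $0<q<q_*(E)$, every state is $\xi^q$-null controllable.
\item If $q>q_*(E)$, or if $q=4/5$, no state with $y_{\Gamma,0}\neq0$ is weakly $\xi^q$-null controllable.
\item For any $p>2$, every state is $\ell_p$-null controllable if and only if $E$ is $\frac1{p-2}$-thick.
\end{enumerate}
In particular, if $E=(0,T)$ and $y_{\Gamma,0}\ne0$, then $Y_0$ is $\xi^q$-null controllable if and only if $q<4/5$.
\end{thm}

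The term $1/4$ in $1/q_*=\alpha+1/4$ comes from the following deterministic result. Here $\VV_r$ is the span of the eigenfunctions of the bulk--surface operator $-\A$ of Section \ref{S2} with eigenvalue at most $r$.

\begin{thm}\label{T4}
There are $c,C>0$, depending only on $G$, such that for all $r\ge1$,
$$c\,r^{1/4}\le\sup\Big\{\frac{|Z|}{|z|_G}:\ Z=(z,z_\Gamma)\in\VV_r\setminus\{0\}\Big\}\le C\,r^{1/4}.$$
\end{thm}

\begin{rmk}
\begin{enumerate}[1.]
\item Let $E=(0,T)$ and let $Y_0$ be as in Theorem \ref{T1}. The proof of Theorem \ref{T2} gives \eqref{strong} for $\Phi=\ell_3$ with $\gamma=c(G,G_0)/b_1^2$. Thus the supremum of the admissible $\gamma$ is positive and finite. For constant $b$, it is of exact order $b^{-2}$.
\item By \cite[Theorem 1.2]{BEMO}, approximate controllability is decided by the behavior of $E$ near $T$. Theorem \ref{T2} shows that the integrability of null controls is decided near $0$. If every neighborhood of $0$ contains a subinterval of $(0,T)\setminus E$, then no exponent $p>2$ is possible for any nonzero state. This applies to all nowhere dense sets, however close their measure is to $T$.
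\item All intermediate exponents occur. Consider
$$E=(0,T)\cap\bigcup_{n\ge1}\bigcup_{i\ge1}(i2^{-n},i2^{-n}+\varepsilon_n).$$
An interval $I\subset(0,T)$ with $|I|\ge2^{1-n}$ satisfies $\m(E\cap I)\ge\min(\varepsilon_n,2^{-n})$, while $\m(E\cap(0,2^{-n}))\le\sum_{k>n}2^{k-n}\varepsilon_k$. For $\varepsilon_n=\exp(-2^{n\sigma})$, the set is therefore $\sigma$-thick, but not $\sigma'$-thick for any $\sigma'<\sigma$. For $\varepsilon_n=2^{-n\alpha}$ with $\alpha>1$, it has $\alpha(E)=\alpha$.
\item The case $p=2$ is elementary and is included only to complete the statement: one multiplies a deterministic null control by a stochastic exponential. The controls with lighter tails watch the noise, and restart on a shorter time scale whenever it has amplified the state too much. None of the constructions uses the lower bound on $|b|$.
\end{enumerate}
\end{rmk}

For forward stochastic parabolic equations with general coefficients, null controllability with an additional force in the noise term is due to Tang and Zhang \cite{TZ}; see \cite{BBEM} for dynamic boundary conditions. With one force and coefficients independent of $x$, it was obtained by L\"u \cite{Lu} from the Lebeau--Robbiano method \cite{LR}, and was developed further in \cite{YZ,BEMO}. A construction by finite-dimensional feedback is given in \cite{HLP26}. Recent work has concentrated on noise coefficients that depend on $x$. There are positive results for analytic coefficients on the torus \cite{LW1,LiuWu,HP}, and a counterexample for a smooth coefficient \cite{HL}. These one-force results measure the control in mean square.

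Apart from \cite{BEMO,Lu}, two works are close to our question. Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP20} prove a mean-square cost $e^{C/T}$, and use Markov's inequality to control semilinear equations from small data with high probability. L\"u and Wang \cite{LW2} show that pathwise convex constraints on the drift control can be preserved when a second force acts on the whole noise term. We know of no earlier result that identifies the best Orlicz class of an almost sure null control with one force, or its dependence on $E$.

Several of our tools are borrowed. The reduction by a stochastic exponential and the use of Girsanov's theorem to bound probabilities from below are classical. Spectrally truncated heat flows were used for deterministic lower bounds by Jerison and Lebeau \cite{JL} and by Miller \cite{Mi}, and we estimate them by the exponential weight method of Davies \cite{Da}. The Lebeau--Robbiano iteration on measurable sets of times goes back to Wang \cite{Wa}. For localized forces, our constructions rely on the spectral inequality of Maniar, Oukdach and Zouhair \cite{MOZ}.

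Section \ref{S2} collects the background. In Section \ref{S3} we build poorly observed adjoint solutions, prove Theorem \ref{T4}, and derive a deterministic necessary condition for \eqref{weak}. Theorems \ref{T1}--\ref{T3} are proved in Section \ref{S4}, and Section \ref{S5} lists some questions left open.

\section{Well-posedness and preliminary results}\label{S2}

Let $\mathbb H^k=\{(z,z_\Gamma)\in H^k(G)\times H^k(\Gamma):z_\Gamma=z|_\Gamma\}$, and set
$$\A(z,z_\Gamma)=(\Delta z,\ \Delta_\Gamma z_\Gamma-\partial_\nu z),\qquad D(\A)=\mathbb H^2.$$
By \cite{MMS}, $-\A$ is the nonnegative self-adjoint operator on $\LL$ associated with the form
$$\mathfrak a(Z,Z)=|\nabla z|_G^2+|\nabla_\Gamma z_\Gamma|_\Gamma^2,\qquad Z\in\mathbb H^1.$$
In particular, $|Z|_{\mathbb H^2}\le C(|Z|+|\A Z|)$. Hence the contraction semigroup $S(t)=e^{t\A}$ satisfies
\begin{equation}\label{smooth}
|S(t)F|_{\mathbb H^2}\le Ct^{-1}|F|,\qquad0<t\le1.
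\end{equation}
There is an orthonormal basis $(\Psi_j)$ of $\LL$ with $-\A\Psi_j=\lambda_j\Psi_j$ and $0\le\lambda_j\to\infty$. We write $\Pi_r$ for the orthogonal projection onto $\VV_r=\operatorname{span}\{\Psi_j:\lambda_j\le r\}$. On $\VV_r$, the operator $e^{t\A}$ is defined for all $t$, including negative ones. Set
$$K(r)=\sup\big\{|Z|/|z|_{G_0}:\ Z\in\VV_r\setminus\{0\}\big\}.$$
We use the following result from \cite{MOZ}, also recalled in \cite[Section 2]{BEMO}.

\begin{lm}\label{Lspec}
There is $\kappa=\kappa(G,G_0)$ such that $1+K(r)\le e^{\kappa\sqrt r}$ for all $r\ge1$.
\end{lm}

The standard inequalities $|z|_\Gamma^2\le C|z|_G|z|_{H^1(G)}$ and $|z|_{H^1(G)}^2\le C|z|_G|z|_{H^2(G)}$ give, for $z\in H^2(G)$,
\begin{equation}\label{trace}
|z|_\Gamma\le C|z|_G^{3/4}|z|_{H^2(G)}^{1/4},\qquad|\partial_\nu z|_\Gamma\le C|z|_G^{1/4}|z|_{H^2(G)}^{3/4}.
\end{equation}

Put $B(t)g=(\chi_E(t)\chi_{G_0}g,0)$ and
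$$\rho(t)=\exp\Big(\int_0^t\big(a-\tfrac12b^2\big)ds+\int_0^tb\,dW\Big).$$
For square-integrable controls, \eqref{sys} has a unique mild solution by the standard theory \cite{DZ}. Each coordinate $\langle Y,\Psi_j\rangle$ solves a scalar linear stochastic differential equation, so variation of constants gives
\begin{equation}\label{gauge}
Y(t)=\rho(t)\Big(S(t)Y_0+\int_0^tS(t-s)B(s)\frac{u(s)}{\rho(s)}\,ds\Big).
\end{equation}
The right-hand side makes sense path by path. For $t\ge s$ it shows that $Y(t)=\rho(t)\rho(s)^{-1}V(t)$, where $V$ is the mild solution of the deterministic problem
\begin{equation}\label{det}
V'=\A V+B(t)g,\qquad V(s)=F,
\end{equation}
with $F=Y(s)$ and $g(t)=\rho(s)\rho(t)^{-1}u(t)$.

Finally, we recall the exponential inequality \cite[Chapter IV]{RY}. If $X$ is a continuous local martingale with $X(0)=0$, whose quadratic variation on $[0,T]$ is at most a constant $v>0$, then
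\begin{equation}\label{expineq}
\PP\Big(\sup_{t\le T}X(t)\ge L\Big)\le e^{-L^2/(2v)},\qquad L>0.
\end{equation}

\section{Observability problem}\label{S3}

For $Z\in\VV_r$, the function $e^{-t\A}Z$ solves the adjoint equation of \eqref{det}. We first construct two families of such solutions that are poorly observed. The first lives away from $G_0$.

\begin{lm}\label{Lint}
Let $d>0$, and let $F\in\LL$ vanish where $\dist(\cdot,G_0)<d$. For $r\ge1$, set $Z_r=\Pi_rS(d/(2\sqrt r))F$. Then $Z_r\to F$ as $r\to\infty$, and the bulk component $z_r(t)$ of $e^{-t\A}Z_r$ satisfies
$$|z_r(t)|_{G_0}\le2e^{rt-d\sqrt r/2}|F|,\qquad t\ge0.$$
\end{lm}

\begin{proof}
The convergence is clear. Let $\psi=\dist(\cdot,G_0)$, $\lambda>0$ and $V(t)=(v(t),v_\Gamma(t))=S(t)F$. Since $|\nabla\psi|\le1$ and $|\nabla_\Gamma\psi|\le1$ almost everywhere, for $t>0$ we have
$$\frac12\frac d{dt}|e^{-\lambda\psi}V|^2=-\mathfrak a(V,e^{-2\lambda\psi}V)\le\lambda^2|e^{-\lambda\psi}V|^2.$$
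Hence $|v(t)|_{G_0}\le e^{\lambda^2t-\lambda d}|F|$, and the choice $\lambda=d/(2t)$ gives $|v(t)|_{G_0}\le e^{-d^2/(4t)}|F|$.

Let $\tau=d/(2\sqrt r)$, so that $r\tau=d^2/(4\tau)=d\sqrt r/2$. For $0\le t<\tau$, write
$$e^{-t\A}Z_r=S(\tau-t)F-(1-\Pi_r)S(\tau-t)F.$$
This gives $|z_r(t)|_{G_0}\le(e^{-d^2/(4\tau)}+e^{-r(\tau-t)})|F|$. For $t\ge\tau$, we have $|e^{-t\A}Z_r|\le e^{r(t-\tau)}|F|$. Both bounds imply the claim.
\end{proof}

The second family lives on the surface.

\begin{lm}\label{Lbd}
Let $\varphi\in C^\infty(\overline G)$ and $F=(0,\varphi|_\Gamma)$. There is $C=C(G,\varphi)$ such that for $r\ge1$,
\begin{equation}\label{bd}
|e^{-t\A}\Pi_rF-F|\le
\begin{cases}
C\,(|t|+1/r)^{1/4},&-1\le t\le0,\\
C\,r^{-1/4}e^{rt},&t\ge0.
\end{cases}
\end{equation}
In particular, the bulk component of $e^{-t\A}\Pi_rF$ obeys the same bounds in $L^2(G)$.
\end{lm}

\begin{proof}
For $R\ge1/2$, let $F_R=(\varphi e^{-\sqrt R\dist(\cdot,\Gamma)},\varphi|_\Gamma)\in\mathbb H^1$. Since $\int_Ge^{-2\sqrt R\dist(x,\Gamma)}dx\le CR^{-1/2}$, we have
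$$|F-F_R|\le CR^{-1/4},\qquad\mathfrak a(F_R,F_R)\le CR^{1/2}.$$
Suppose that $|\phi(\lambda)-1|\le c\min(1,\lambda/R)$ for all $\lambda\ge0$. As $\min(1,\lambda/R)\le\sqrt{\lambda/R}$, expansion in the basis $(\Psi_j)$ gives
$$|\phi(-\A)F-F|\le c\,|F-F_R|+c\,R^{-1/2}\mathfrak a(F_R,F_R)^{1/2}\le Cc\,R^{-1/4}.$$
We apply this to $\phi(\lambda)=e^{t\lambda}\chi_{[0,r]}(\lambda)$. For $-1\le t\le0$, we may take $c=1$ and $R=(|t|+1/r)^{-1}$. For $t\ge0$, convexity of the exponential allows $c=e^{rt}$ and $R=r$.
\end{proof}

The upper bound in Theorem \ref{T4} says that no element of $\VV_r$ is hidden from the bulk better than these. To prove it, we follow the bulk mass along the unitary group $e^{it\A}$.

\begin{proof}[Proof of Theorem \ref{T4}]
The lower bound follows from \eqref{bd} with $\varphi=1$ and $t=0$, since $|\Pi_rF|\to|F|>0$ and the supremum is always at least $1$.

For the upper bound, let $Z=(z,z_\Gamma)\in\VV_r$ with $|Z|=1$. In the complexification of $\VV_r$, set $Z(t)=(z(t),z_\Gamma(t))=e^{it\A}Z$, and define the finite number
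$$\mu=r^{-1/4}+\sup_{t\in\mathbb R}\frac{|z(t)|_G}{1+r|t|}.$$
Fix a Schwartz function $\phi$ with $\int_{\mathbb R}\phi(s)e^{-is\lambda}ds=\lambda$ for $\lambda\in[0,1]$. Then
$$-\A Z(t)=r\int_{\mathbb R}\phi(s)Z(t+s/r)\,ds.$$
Taking bulk components, we obtain $|\Delta z(t)|_G\le Cr\mu(1+r|t|)$.

We also have $|z_\Gamma(t)|_\Gamma\le1$ and $|z_\Gamma(t)|_{H^2(\Gamma)}\le Cr$. By interpolation, $|z_\Gamma(t)|_{H^{3/2}(\Gamma)}\le Cr^{3/4}\le Cr\mu$. Elliptic regularity for the Dirichlet problem now yields
\begin{equation}\label{H2}
|z(t)|_{H^2(G)}\le C\big(|\Delta z(t)|_G+|z_\Gamma(t)|_{H^{3/2}(\Gamma)}\big)\le Cr\mu(1+r|t|).
\end{equation}
Since $\partial_tz=i\Delta z$, Green's formula, \eqref{trace} and \eqref{H2} give
$$\Big|\frac d{dt}|z(t)|_G^2\Big|\le2|\partial_\nu z(t)|_\Gamma\,|z_\Gamma(t)|_\Gamma\le Cr^{3/4}\mu(1+r|t|).$$
Therefore $|z(t)|_G^2\le|z|_G^2+Cr^{-1/4}\mu(1+r|t|)^2$ for all $t$. It follows that
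$$\mu\le r^{-1/4}+|z|_G+Cr^{-1/8}\mu^{1/2},$$
and so $\mu\le Cr^{-1/4}(1+\xi)$, where $\xi=r^{1/4}|z|_G$. By the first inequality in \eqref{trace} and by \eqref{H2} at $t=0$,
$$1\le|z|_G+|z_\Gamma|_\Gamma\le\xi+C|z|_G^{3/4}(r\mu)^{1/4}\le\xi+C\xi^{3/4}(1+\xi)^{1/4}.$$
Thus $\xi$ is bounded below by a positive constant depending only on $G$.
\end{proof}

All our negative results come from the next proposition. We push $\log\rho$ along a deterministic path $h$. Up to time $t$, this costs an amount of probability governed by the energy
$$\mathcal E_h(t)=\int_0^t|h'(s)|^2ds.$$
An adapted control satisfying \eqref{weak} can only respond to the energy spent so far.

\begin{prop}\label{Pobs}
Let $\Phi$ be an increasing bijection of $[0,\infty)$ with $\log\xi=o(\Phi(\xi))$ as $\xi\to\infty$. Suppose that $Y_0$ has a null control satisfying \eqref{weak}, and let $\beta>1/(\gamma b_0^2)$. Let $h_n$ be Lipschitz functions on $[0,T]$ with $h_n(0)=0$, and let $Z_n\in\bigcup_r\VV_r$. Denote by $z_n(t)$ the bulk component of $e^{-t\A}Z_n$, and set
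$$w_n(t)=e^{-h_n(t)}|z_n(t)|_{G_0}.$$
Assume that $\sup_n\sup_{[0,T]}w_n<\infty$ and that, for every $A>0$,
\begin{equation}\label{crit}
\mathcal J_n(A):=\int_Ew_n(t)\,\Phi^{-1}\big(A+\beta\,\mathcal E_{h_n}(t)\big)\,dt\longrightarrow0.
\end{equation}
Then $\langle Y_0,Z_n\rangle\to0$.
\end{prop}

\begin{proof}
Let $\gamma'=1/(\beta b_0^2)<\gamma$ and $U(t)=|u(t)|_G\exp(\gamma'\Phi(|u(t)|_G))$. By \eqref{weak} and the growth of $\Phi$, the number $\mathcal M=\EE\int_0^TU\,dt$ is finite. Pairing \eqref{gauge} at time $T$ with $e^{-T\A}Z_n$ and using $Y(T)=0$, we obtain
\begin{equation}\label{pair}
|\langle Y_0,Z_n\rangle|\le\int_E\rho(t)^{-1}|u(t)|_G\,|z_n(t)|_{G_0}\,dt\quad\text{almost surely.}
\end{equation}

Fix $n$ and write $h=h_n$. The process $\vartheta=h'/b$ is bounded. Define
$$\mathcal D(t)=\exp\Big(\int_0^t\vartheta\,dW-\frac12\int_0^t\vartheta^2ds\Big),\qquad d\QQ=\mathcal D(T)\,d\PP.$$
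By Girsanov's theorem, $\widetilde W=W-\int_0^\cdot\vartheta\,ds$ is a Brownian motion under the equivalent probability $\QQ$. We claim that each of the following events has $\QQ$-probability at least $3/4$:
\begin{align}
&\rho(t)^{-1}\le C_0e^{-h(t)}\quad\text{for all }t\le T,\label{e1}\\
&\mathcal D(t)\le4\exp\big(\mathcal E_h(t)/b_0^2\big)\quad\text{for all }t\le T,\label{e2}\\
&\int_0^T\frac{U(t)}{\mathcal D(t)}\,dt\le4\mathcal M.\label{e3}
\end{align}
Here $C_0=\exp\big((a_1+b_1^2/2)T+2b_1\sqrt T\big)$ does not depend on $n$.

For \eqref{e1}, we use the identity
$$\log\rho(t)=h(t)+\int_0^t\big(a-\tfrac12b^2\big)ds+\int_0^tb\,d\widetilde W.$$
By \eqref{expineq} under $\QQ$, the last term reaches $-2b_1\sqrt T$ with probability at most $e^{-2}<1/4$. For \eqref{e2}, note that
$$\mathcal D(t)\exp\Big(-\int_0^t\vartheta^2ds\Big)=\exp\Big(\int_0^t\vartheta\,d\widetilde W-\frac12\int_0^t\vartheta^2ds\Big)$$
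is a positive $\QQ$-martingale of mean one. We apply Doob's maximal inequality and the bound $\int_0^t\vartheta^2ds\le\mathcal E_h(t)/b_0^2$. For \eqref{e3}, adaptedness of $u$ gives $\EE_\QQ[U(t)/\mathcal D(t)]=\EE\,U(t)$, and we apply Markov's inequality.

There is therefore a sample point at which \eqref{pair}--\eqref{e3} all hold. At this point,
$$\int_0^Te^{-\mathcal E_h(t)/b_0^2}\,U(t)\,dt\le16\mathcal M.$$
Let $\xi(t)=\Phi^{-1}(A+\beta\mathcal E_h(t))$. Distinguishing the cases $|u(t)|_G\le\xi(t)$ and $|u(t)|_G>\xi(t)$, we find
$$|u(t)|_G\le\xi(t)+e^{-\gamma'\Phi(\xi(t))}U(t)=\xi(t)+e^{-\gamma'A}e^{-\mathcal E_h(t)/b_0^2}\,U(t).$$
Inserting this and \eqref{e1} into \eqref{pair} gives the deterministic inequality
$$|\langle Y_0,Z_n\rangle|\le C_0\,\mathcal J_n(A)+16\,C_0\,\mathcal M\,e^{-\gamma'A}\sup_{[0,T]}w_n.$$
We conclude by letting first $n\to\infty$ and then $A\to\infty$.
\end{proof}

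\section{Controllability results}\label{S4}

The cubic lower bound follows directly from Section \ref{S3}.

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that \eqref{weak} holds with $\Phi=\ell_3$ and $\gamma=3/(b_0d)^2$. Then $\beta=3d^2/8$ is admissible in Proposition \ref{Pobs}. Let $F$ be the product of $Y_0$ with the characteristic function of $\{\dist(\cdot,G_0)\ge d\}$. Take $Z_n$ from Lemma \ref{Lint} with $r=n$, and $h_n(t)=2nt$. Then
$$\mathcal E_{h_n}(t)=4n^2t,\qquad w_n(t)\le2|F|e^{-nt-d\sqrt n/2}.$$
We have $\Phi^{-1}(A+\eta)\le\exp(A^{1/3}+\eta^{1/3})$ for $\eta\ge0$, and
$$\max_{t\ge0}\big[(4\beta n^2t)^{1/3}-nt\big]=\frac4{3\sqrt3}\sqrt{\beta n}=\frac{\sqrt2}3\,d\sqrt n.$$
Consequently,
$$\mathcal J_n(A)\le2T|F|\exp\Big(A^{1/3}-\Big(\frac12-\frac{\sqrt2}3\Big)d\sqrt n\Big)\longrightarrow0.$$
Proposition \ref{Pobs} gives $\langle Y_0,Z_n\rangle\to0$. But $\langle Y_0,Z_n\rangle\to|F|^2>0$, a contradiction.
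\end{proof}

For the positive results we need fast controls for \eqref{det}. We say that $g$ \emph{steers $F$ to zero on $(s,s+\tau)$} if the solution of \eqref{det} satisfies $V(s+\tau)=0$. We use the following explicit form of the Lebeau--Robbiano iteration.

Let $O_r:\VV_r\to L^2(G_0)$ be the restriction of the bulk component, and set $R_r=O_r(O_r^*O_r)^{-1}$. Extending functions by zero outside $G_0$, we have $\Pi_r(R_rZ,0)=Z$ for $Z\in\VV_r$, and $\|R_r\|\le K(r)$. Given $(s,s+\tau)\subset(0,T)$, put $s_1=s$ and, for $j\ge1$,
$$\delta_j=2^{-j-1}\tau,\qquad s_{j+1}=s_j+2\delta_j,\qquad J_j=(s_j,s_j+\delta_j),\qquad m_j=\m(E\cap J_j).$$
Note that $s+\tau-s_j=4\delta_j$. Assume that all $m_j$ are positive, and choose numbers $r_j\ge1$. Step $j$ applies the control
\begin{equation}\label{LR}
g(t)=-\frac{\chi_{E\cap J_j}(t)}{m_j}\,R_{r_j}\Pi_{r_j}S(t-s_j)V(s_j),\qquad s_j<t\le s_{j+1}.
\end{equation}
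Duhamel's formula gives $\Pi_{r_j}V(s_j+\delta_j)=0$. Hence, during step $j$,
\begin{equation}\label{step}
|g(t)|_G\le\frac{K(r_j)}{m_j}|V(s_j)|,\qquad\int_{s_j}^{s_{j+1}}|g|_G\,dt\le K(r_j)|V(s_j)|,
\end{equation}
and
\begin{equation}\label{decay}
|V(s_{j+1})|\le\epsilon_j|V(s_j)|,\qquad\epsilon_j:=(1+K(r_j))e^{-r_j\delta_j}.
\end{equation}
The numbers $m_j$ depend continuously on $s$, and our choices of $r_j$ will not depend on $s$ or $F$. The controls in the next two lemmas are therefore linear in $F$ and jointly Borel in $(t,s,F)$.

\begin{lm}\label{LA}
Let $C_E>0$. Assume either that $\sigma\ge1$, or that $\sigma>0$ and $G_0=G$. There is $C_1=C_1(G,G_0,\sigma,C_E)$ with the following property. If $\tau\le1$ and $m_j\ge\exp(-C_E\delta_j^{-\sigma})$ for all $j$, then every $F$ can be steered to zero on $(s,s+\tau)$ with
$$|g(t)|_G+|V(t)|\le\exp(C_1\tau^{-\sigma})|F|.$$
\end{lm}

\begin{proof}
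Take $r_j=\Lambda^2\delta_j^{-1-\sigma}$ with $\Lambda\ge1$. There is $\kappa'$, independent of $\Lambda$, $j$ and $\tau$, such that
$$1+K(r_j)\le\exp(\kappa'\Lambda\delta_j^{-\sigma}).$$
This follows from Lemma \ref{Lspec} when $\sigma\ge1$, since then $(1+\sigma)/2\le\sigma$, and from Theorem \ref{T4} when $G_0=G$. Fix $\Lambda$ so large that $\Lambda^2-\kappa'\Lambda\ge2^\sigma(\kappa'\Lambda+C_E)$. Then
$$\epsilon_j\le\exp\big(-(\kappa'\Lambda+C_E)\delta_{j+1}^{-\sigma}\big).$$
In particular, $\epsilon_j\le1$, $\epsilon_j\to0$ and $\epsilon_jK(r_{j+1})/m_{j+1}\le1$. By \eqref{step} and \eqref{decay}, $|g|_G\le|F|$ after the first step. During the first step,
$$|g|_G\le\exp\big(4^\sigma(\kappa'\Lambda+C_E)\tau^{-\sigma}\big)|F|.$$
Thus $g$ is bounded, $V$ is continuous on $[s,s+\tau]$, and $V(s+\tau)=\lim_jV(s_j)=0$. The bound on $V$ follows from Duhamel's formula.
\end{proof}

For $G_0=G$ more care is needed. The bound on $|V|$ during a fast control loses a power of $1/\tau$, and we cannot afford this loss at each restart. We avoid it by giving less weight to the bulk component, through the norms
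$$N_\tau(F)=|f_\Gamma|_\Gamma+\tau^{1/4}|F|,\qquad F=(f,f_\Gamma).$$

\begin{lm}\label{LB}
Let $G_0=G$, $\alpha\ge1$ and $0<t_0\le T$. Assume that $\m(E\cap I)\ge|I|^\alpha$ for all intervals $I\subset(0,t_0)$. There are $C,\tau_*>0$ such that, if $\tau\le\tau_*$ and $(s,s+\tau)\subset(0,t_0)$, every $F$ can be steered to zero on $(s,s+\tau)$ with
$$|g(t)|_G\le C\tau^{-\alpha-1/4}\log(1/\tau)\,N_\tau(F),\qquad N_\tau(V(t))\le C\log(1/\tau)\,N_\tau(F).$$
\end{lm}

\begin{proof}
We take $\tau_*\le1/e$. Write $S(t)F=(f(t),f_\Gamma(t))$. By \eqref{smooth} and \eqref{trace}, $|\partial_\nu f(t)|_\Gamma\le Ct^{-3/4}|F|$ for $0<t\le1$. Since $\partial_tf_\Gamma-\Delta_\Gamma f_\Gamma=-\partial_\nu f$ and $e^{t\Delta_\Gamma}$ is a contraction,
$$|f_\Gamma(t)|_\Gamma\le|f_\Gamma(0)|_\Gamma+Ct^{1/4}|F|.$$
Hence $N_\tau(S(t)F)\le CN_\tau(F)$ for $0\le t\le\tau$. By Duhamel's formula, any solution of \eqref{det} satisfies
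\begin{equation}\label{Nbound}
N_\tau(V(t))\le CN_\tau(F)+C\tau^{1/4}\int_s^{s+\tau}|g|_G\,dt',\qquad s\le t\le s+\tau.
\end{equation}

On $J_0=(s,s+\tau/2)$, take $g(t)=-m_0^{-1}\chi_E(t)f(t-s)$, where $m_0=\m(E\cap J_0)$. Since $|F|\le\tau^{-1/4}N_\tau(F)$, we have
$$|g(t)|_G\le C\tau^{-\alpha-1/4}N_\tau(F),\qquad\int_{J_0}|g|_G\,dt\le\tau^{-1/4}N_\tau(F).$$
The state reached at time $s+\tau/2$ is
$$F_1=\frac1{m_0}\int_{E\cap J_0}S(s+\tau/2-t)\big(0,f_\Gamma(t-s)\big)\,dt,$$
so that $|F_1|\le CN_\tau(F)$.

On $(s+\tau/2,s+\tau)$, run the iteration \eqref{LR} from $F_1$. Now $\delta_j=2^{-j-2}\tau$, and we choose $r_j=(\alpha+3)\delta_j^{-1}\log(1/\delta_j)$. By Theorem \ref{T4}, if $\tau_*$ is small enough,
$$1+K(r_j)\le C\delta_j^{-1/4}\log(1/\delta_j)\le\delta_j^{-1},\qquad\text{and so}\qquad\epsilon_j\le\delta_j^{\alpha+2}.$$
During step $j+1$ we obtain $|g|_G\le\delta_{j+1}^{-1-\alpha}\delta_j^{\alpha+2}|F_1|\le2^{\alpha+1}|F_1|$. During the first step, \eqref{step} gives
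$$|g(t)|_G\le C\tau^{-\alpha-1/4}\log(1/\tau)|F_1|,\qquad\int_{s_1}^{s_2}|g|_G\,dt\le C\tau^{-1/4}\log(1/\tau)|F_1|.$$
This proves the bound on $g$, and $V(s+\tau)=0$ as before. The bound on $V$ follows from \eqref{Nbound}.
\end{proof}

The next proposition turns these deterministic controls into one adapted control with a light tail.

\begin{prop}\label{Prestart}
Let $0<t_0\le T$. For $k\ge k_0$, let $\tau_k>0$, $L_k\ge1$, $D_k\ge1$ and $P_k>0$, and let $\mathcal N_k$ be norms on $\LL$. Assume that
$$\sum_{k\ge k_0}\tau_k<t_0,\qquad a_1\tau_k\le\tfrac12,\qquad P_k\le P_{k+1},\qquad\mathcal N_{k+1}\le\mathcal N_k.$$
Assume also that, whenever $(s,s+\tau_k)\subset(0,t_0)$, every $F$ is steered to zero on this interval by a control $g_k(t;s,F)$ which is linear in $F$, Borel in $(t,s,F)$, and such that
$$|g_k|_G\le P_k\,\mathcal N_k(F),\qquad\mathcal N_k(V(t))\le D_k\,\mathcal N_k(F).$$
Given $Y_0$, set $M_k=P_k\,\mathcal N_{k_0}(Y_0)\prod_{j=k_0}^ke^{L_j}D_j$. Let $\Phi=\ell_p$ with $p\ge2$, or $\Phi=\xi^q$ with $q>0$. If $\gamma>0$ satisfies
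\begin{equation}\label{series}
\sum_{k\ge k_0}\exp\Big(\gamma\Phi(M_{k+1})-\frac{L_k^2}{8b_1^2\tau_k}\Big)<\infty,
\end{equation}
then $Y_0$ has a null control satisfying \eqref{strong}.
\end{prop}

\begin{proof}
Define stopping times, all smaller than $t_0$, by $\theta_{k_0}=0$ and
$$\theta_{k+1}=(\theta_k+\tau_k)\wedge\inf\big\{t\ge\theta_k:\rho(t)\ge e^{L_k}\rho(\theta_k)\big\}.$$
With $Y$ given by \eqref{gauge}, set recursively
$$u(t)=\frac{\rho(t)}{\rho(\theta_k)}\,g_k\big(t;\theta_k,Y(\theta_k)\big),\qquad\theta_k<t\le\theta_{k+1},$$
and $u=0$ at all other times. This process is progressively measurable.

Let $n$ be the first $k$ such that $\theta_{k+1}=\theta_k+\tau_k$. If $n>k$, then $\log\rho$ gains $L_k$ within time $\tau_k$ after $\theta_k$. The drift contributes at most $a_1\tau_k\le L_k/2$, so the martingale $\int_0^\cdot\chi_{(\theta_k,\theta_k+\tau_k]}\,b\,dW$ reaches $L_k/2$. By \eqref{expineq},
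\begin{equation}\label{tail}
\PP(n>k)\le\exp\big(-L_k^2/(8b_1^2\tau_k)\big).
\end{equation}
In particular, $n<\infty$ almost surely. Stage $n$ runs to completion, so $Y(\theta_{n+1})=0$. By linearity, $u$ and $Y$ vanish from then on.

During stage $k$ we have $Y(t)=\rho(t)\rho(\theta_k)^{-1}V(t)$ and $\rho(t)\le e^{L_k}\rho(\theta_k)$. Therefore
$$|u(t)|_G\le e^{L_k}P_k\,\mathcal N_k(Y(\theta_k)),\qquad\mathcal N_{k+1}(Y(\theta_{k+1}))\le e^{L_k}D_k\,\mathcal N_k(Y(\theta_k)).$$
By induction, $|u|_G\le M_k$ during stage $k$. Since $(M_k)$ is nondecreasing, $\|u\|_\infty\le M_n$. Thus
$$\EE e^{\gamma\Phi(\|u\|_\infty)}\le e^{\gamma\Phi(M_{k_0})}+\sum_{k\ge k_0}e^{\gamma\Phi(M_{k+1})}\,\PP(n>k),$$
which is finite by \eqref{tail} and \eqref{series}. In particular $u$ is square integrable, so it is a null control.
\end{proof}

In the two remaining proofs, $C_A$ denotes constants that may depend on $A$, $\beta$ and the fixed data, but not on $n$.

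\begin{proof}[Proof of Theorem \ref{T2}]
It is clear that (i) implies (ii).

\smallskip
\emph{Step 1: (i) holds for $p=2$.} Let $t_*\in(0,T)$ be a density point of $E$, and let $s=t_*-\tau$. Since $J_j\subset(t_*-4\delta_j,t_*)$, for small $\tau$ we have $m_j\ge\delta_j/2\ge e^{-2/\delta_j}$ for all $j$. Lemma \ref{LA} with $\sigma=1$ gives a bounded deterministic $g$ steering $S(s)Y_0$ to zero on $(s,t_*)$. Extend $g$ by zero. By \eqref{gauge}, the control $u=\rho g$ gives $Y(T)=0$. By \eqref{expineq}, $\sup_{t\le T}\log\rho(t)$ has a Gaussian upper tail. Hence \eqref{strong} holds for $\Phi=\ell_2$ and small $\gamma$.

\smallskip
\emph{Step 2: thickness is sufficient.} Let $2<p\le3$ and $\sigma=1/(p-2)\ge1$, and assume \eqref{thick}. By Lemma \ref{LA}, for $k_0$ large, Proposition \ref{Prestart} applies with
$$\tau_k=2^{-k/\sigma},\qquad L_k=2^k,\qquad P_k=D_k=\exp(C_12^k),\qquad\mathcal N_k=|\cdot|.$$
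Here $L_k^2/\tau_k=2^{kp}$. For large $k$, we have $\log(1+M_{k+1})\le C_22^k$ with $C_2=6C_1+5$. So \eqref{series} holds for $\Phi=\ell_p$ and every $\gamma<1/(8b_1^2C_2^p)$. Together with Step 1, this shows that (iii) implies (i).

\smallskip
\emph{Step 3: thickness is necessary.} In this step $G_0$ is arbitrary. Let $p>2$ and $\sigma=1/(p-2)$, and suppose that $E$ is not $\sigma$-thick. For large $n$ there are intervals $I_n=(s_n,s_n+\tau_n)\subset(0,1/n)$ with
$$\m(E\cap I_n)\le\exp(-n\tau_n^{-\sigma}).$$
Assume that $Y_0$ is weakly $\ell_p$-null controllable, and fix $\beta$ as in Proposition \ref{Pobs}. Since $p>2$, there is $\Lambda>0$ with $(\beta\Lambda^2)^{1/p}\le\Lambda/2$. Set $H_n=\Lambda\tau_n^{-\sigma}$. Let $h_n$ be the continuous function equal to $0$ before $I_n$, affine on $I_n$, and equal to $H_n$ after $I_n$. As $2\sigma+1=p\sigma$,
$$\big(\beta\,\mathcal E_{h_n}(t)\big)^{1/p}\le(\beta H_n^2/\tau_n)^{1/p}=(\beta\Lambda^2)^{1/p}\tau_n^{-\sigma}\le H_n/2.$$
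Take $Z_n=\Psi_j$ for a fixed $j$, so that $w_n\le e^{\lambda_jT}e^{-h_n}$. Splitting the integral \eqref{crit} at the endpoints of $I_n$, we get
$$\mathcal J_n(A)\le C_A\big(s_n+e^{H_n/2}\,\m(E\cap I_n)+Te^{-H_n/2}\big)\longrightarrow0.$$
Proposition \ref{Pobs} gives $\langle Y_0,\Psi_j\rangle=0$ for every $j$, that is, $Y_0=0$. This proves the last assertion of the theorem.

\smallskip
\emph{Step 4: (ii) implies (iii).} By Step 3, it remains to exclude $p>3$. Since $G_0$ is not dense, some $Y_0$ and some $d>0$ satisfy the hypothesis of Theorem \ref{T1}. If \eqref{weak} held for this state with $\Phi=\ell_p$ and $p>3$, it would hold with $\Phi=\ell_3$ for every $\gamma$. This contradicts Theorem \ref{T1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Part (a).} Choose $\alpha>\alpha(E)$ with $q(\alpha+1/4)<1$, and $t_0$ for which the hypothesis of Lemma \ref{LB} holds. For $k_0$ large, Proposition \ref{Prestart} applies with
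$$\tau_k=e^{-k^2},\qquad L_k=1,\qquad\mathcal N_k=N_{\tau_k},\qquad P_k=Ck^2e^{(\alpha+1/4)k^2},\qquad D_k=Ck^2.$$
Then $M_{k+1}\le\exp\big((\alpha+1/4)k^2+O(k\log k)\big)$, so $M_{k+1}^q=o(e^{k^2})$. Since $L_k^2/\tau_k=e^{k^2}$, the series \eqref{series} converges for $\Phi=\xi^q$ and every $\gamma$.

\smallskip
\emph{Part (b).} Suppose that $y_{\Gamma,0}\ne0$ and that $Y_0$ is weakly $\xi^q$-null controllable. Fix $\beta$ as in Proposition \ref{Pobs}. Choose $\varphi\in C^\infty(\overline G)$ such that $F=(0,\varphi|_\Gamma)$ satisfies $\langle Y_0,F\rangle=1$. In both cases below we take
$$Z_n=S(s_n)\Pi_{r_n}F,\qquad s_n\to0,\quad r_n\to\infty.$$
Then $\langle Y_0,Z_n\rangle\to1$, and $|z_n(t)|_G$ is bounded by the right-hand side of \eqref{bd} evaluated at $t-s_n$. To reach a contradiction, it suffices to find $h_n$ for which the $w_n$ are uniformly bounded and \eqref{crit} holds.

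\smallskip
\emph{The case $q>q_*(E)$.} Choose $0<\alpha<\alpha(E)$ with $1/q<\alpha+1/4$. There are intervals $I_n=(s_n,s_n+\tau_n)\subset(0,1/n)$ with $\m(E\cap I_n)\le\tau_n^\alpha$. Put
$$r_n=\frac1{\tau_n},\qquad H_n=\frac1q\log\frac1{\tau_n},\qquad h_n(t)=(1+H_n)\frac{(t-s_n)_+}{\tau_n},$$
and take $n$ so large that $H_n\ge1$. For $t\le s_n$, we have $w_n\le C$ and $\mathcal E_{h_n}=0$. For $t=s_n+\tau_n\eta$ with $\eta\ge0$, we have
$$w_n(t)\le C\tau_n^{1/4}e^{-H_n\eta},\qquad\mathcal E_{h_n}(t)\le4H_n^2\eta/\tau_n.$$
Therefore
\begin{align*}
\mathcal J_n(A)&\le C_As_n+C_A\Big(\frac{H_n^2}{\tau_n}\Big)^{1/q}\tau_n^{1/4}\Big(\tau_n^\alpha+\tau_n\int_1^\infty\eta^{1/q}e^{-H_n\eta}\,d\eta\Big)\\
&\le C_As_n+C_AH_n^{2/q}\big(\tau_n^{\alpha+1/4-1/q}+\tau_n^{5/4}\big),
\end{align*}
because the last integral is at most $Ce^{-H_n}=C\tau_n^{1/q}$. The right-hand side tends to zero.

\smallskip
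\emph{The case $q=4/5$.} Here we use a path that accelerates through many time scales. Let $\varepsilon=1/n$ and $s_n=\varepsilon$. Choose $r=r_n\ge n$ so large that $(1+r\varepsilon)^{-\varepsilon}\le\varepsilon$. With $\zeta(t)=\varepsilon-t+1/r$, define
$$h_n(t)=
\begin{cases}
\varepsilon\log\big(\zeta(0)/\zeta(t)\big),&0\le t\le\varepsilon,\\
\varepsilon\log(1+r\varepsilon)+2r(t-\varepsilon),&t\ge\varepsilon.
\end{cases}$$
For $t\le\varepsilon$ we have $h_n'=\varepsilon/\zeta$, and so
$$\mathcal E_{h_n}(t)\le\frac{\varepsilon^2}{\zeta(t)},\qquad w_n(t)\le C\zeta(t)^{1/4}\Big(\frac{\zeta(t)}{\zeta(0)}\Big)^{\varepsilon}\le C.$$
The contribution of $(0,\varepsilon)$ to $\mathcal J_n(A)$ is thus at most
$$C_A\varepsilon+C_A\varepsilon^{5/2}\int_0^{\zeta(0)}\Big(\frac\eta{\zeta(0)}\Big)^\varepsilon\frac{d\eta}\eta=C_A\big(\varepsilon+\varepsilon^{3/2}\big).$$
For $t=\varepsilon+\eta/r$ with $\eta\ge0$, we have
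$$\mathcal E_{h_n}(t)\le r(1+4\eta),\qquad w_n(t)\le C\varepsilon r^{-1/4}e^{-\eta}.$$
The contribution of $(\varepsilon,T)$ is thus at most
$$C_A\,\varepsilon\,r^{-1/4}r^{5/4}\int_0^\infty(1+4\eta)^{5/4}e^{-\eta}\,\frac{d\eta}r\le C_A\varepsilon.$$
Hence $\mathcal J_n(A)\to0$, and part (b) is proved.

\smallskip
\emph{Part (c).} When $G_0=G$, Lemma \ref{LA} holds for every $\sigma>0$. Step 2 of the proof of Theorem \ref{T2} therefore applies to every $p>2$, and Step 3 gives the converse.

The final assertion follows from (a) and (b), since $\alpha((0,T))=1$.
\end{proof}

\begin{rmk}\label{Rlast}
\begin{enumerate}[1.]
\item The term $1/4$ is due to the dynamic boundary condition. For the Dirichlet problem with $G_0=G$, the control used on $J_0$ in Lemma \ref{LB} already steers $F$ to zero, with $|g|_G\le C\tau^{-\alpha}|F|$ and $|V|\le|F|$. In the first case of part (b), one takes a fixed eigenfunction for $Z_n$, and the factor $\tau_n^{1/4}$ disappears. The same proofs then give the critical exponent $1/\alpha(E)$.
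\item Under \eqref{H}, no nonzero state has a null control with $\|u\|_\infty\in L^\infty(\Omega)$, whatever $E$, $G_0$ and $T$ are. Indeed, Proposition \ref{Pobs} would apply with $\Phi=\xi^2$, $Z_n=\Psi_j$ and $h_n(t)=nt$, for which $\mathcal J_n(A)=O(n^{-1/2})$.
\end{enumerate}
\end{rmk}

\section{Conclusion}\label{S5}

Under the nondegeneracy condition \eqref{H}, we have located the limit of the null controllability theorem of \cite{BEMO} on two scales of Orlicz spaces. When $G_0$ is not dense, the best class that any time set allows is $\exp(\gamma\log^3(1+\xi))$, and \eqref{thick} describes exactly which exponents in $(2,3]$ a given set $E$ allows. When $G_0=G$, the critical stretched exponential has exponent $4/(4\alpha(E)+1)$. These results also bear on the time optimal problems proposed in \cite{BEMO}. By Remark \ref{Rlast}, if the amplitude is constrained path by path rather than in mean square, no nonzero state can be brought to zero almost surely by a deterministic time.

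We leave the following questions open.
\begin{itemize}
\item For $E=(0,T)$ and constant $b$, what is the critical value of $\gamma$ in the cubic class? We only place it between $c(G,G_0)/b^2$ and $3/(bd)^2$.
\item For $G_0=G$ and $E=(0,T)$, the exponent $4/5$ is not attained. For which $\theta>0$ is every state $\Phi$-null controllable when $\Phi(\xi)=\xi^{4/5}(\log\xi)^{-\theta}$ for large $\xi$?
\item What is the optimal class when $G_0$ is dense in $G$ but does not have full measure?
\end{itemize}

\end{document}
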